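\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Fr}{\mathrm{Fr}}

\title{Global optimality without convexity: A bifurcation-free\\ continuation method for river cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that minimax control problems for river cascades governed by the zero-inertia shallow water equations have no spurious stationary points: every KKT point is a global minimizer. The result holds for discharges of any size, for arbitrary cross sections, and for every grid, time step and horizon. It covers level tracking in the maximum norm, flood peak shaving and firm hydropower, with active bounds on flows and levels. We construct a nested homotopy from a linear model to the nonlinear one whose Jacobian is nowhere singular and whose unique path leads to a global minimizer. For level tracking, an $\varepsilon$-optimal schedule can be found in a number of steps polynomial in the problem size, the magnitude of the data and $1/\varepsilon$. Sufficiency of the KKT conditions extends to the full Saint-Venant equations on overdamped grids. For friction-dominated gas pipelines, the same structure makes the transient problem convex. Examples show that the main theorem fails for every finite $p$-norm, with unrestricted inertia, and at confluences.
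\end{abstract}

\section{Introduction}

Releases from a chain of weirs and dams are commonly scheduled by applying a local solver to a non-convex program constrained by discretized flow equations. Baayen, Piovesan and VanderWees \cite{BPV} asked when the resulting schedule is globally optimal. They proposed to deform a linear model into the shallow water equations while following the solution of a barrier problem, and argued that this solution is unique for every smooth convex objective. The mixed-integer method of \cite{BM} rests on that assertion. In this generality it is not correct (Example \ref{ex:norm}).

Baayen and Postek \cite{BP} returned to the question for problems with as many outputs as controls and no state constraints. Their result gives global optimality of KKT points at which no control bound is active, and only a partial guarantee otherwise. For other nonlinear equations, uniqueness has been obtained from convexity near small data \cite[e.g.]{TZZ}. Neither approach covers a flood, in which the data are large and the gates run at capacity.

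In this paper we obtain a guarantee for that regime from order instead of convexity. We take as variables the cumulative volumes that have passed each cross section. In a friction-dominated river, each flow equation and each of the operating constraints listed in Subsection \ref{sec:problem} decreases in exactly one of these variables, is nondecreasing in the others, and is unchanged when all are shifted together. This sign pattern alone makes the KKT conditions sufficient for a minimax objective. It also survives interpolation with a linear model. We then replace the single barrier sum by one barrier sum for each control variable, and obtain a square system whose Jacobian is always nonsingular. This carries out the program of \cite{BPV}, a unique path from a convex problem to the global optimum, with no smallness assumption.

Several ingredients have precedents. Cumulative flows were used by Schmitt and Lygeros \cite{SL} to prove exactness of a convex relaxation in freeway control; see also \cite{CLS,RB}. Those results need concave dynamics, and the discharge law of an open channel is not concave. The sign pattern is that of M-functions \cite{Rh} and of feasible sets with a least element \cite{CV}, and related monotonicity conditions appear in \cite{Fi}. Lemma \ref{lem:CW} below is a form of the Collatz--Wielandt principle of nonlinear Perron--Frobenius theory \cite{GG}. To our knowledge, the resulting theorems on stationary points, continuation and complexity for nonlinear channel flow are new.

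Section \ref{sec:background} fixes notation and Section \ref{sec:general} develops the general theory. Section \ref{sec:application} applies it to the zero-inertia (diffusive wave) equations, a standard model in predictive control of canals \cite{XS}. The main results are Theorem \ref{thm:main}, Corollary \ref{cor:tracking} and Theorem \ref{thm:complexity}. We then treat inertia (Theorem \ref{thm:inertia}) and pipelines (Theorem \ref{thm:gas}), and end with the counterexamples.

\section{Background}\label{sec:background}

Let $\Omega\subset\R^n$ be open and convex, $n\ge1$, let $E\subset\{1,\dots,n\}$, and let $I$ be finite. We consider
\begin{equation}\tag{$\mathcal P$}\label{P}
\min_{(y,z)\in\Omega\times\R} z\quad\text{subject to}\quad c_i(y)=0\ \ (i\in E),\qquad s_\alpha(y,z)\ge0\ \ (\alpha\in I),
\end{equation}
with $C^1$ constraints. The letter $f$ stands for any one of the $c_i$ or $s_\alpha$. A feasible point is \emph{interior} if all $s_\alpha$ are positive there.

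A \emph{multiplier vector} at a feasible point is a family $\lambda=(\lambda_f)$ such that
\begin{equation}\label{eq:mult}
\sum_f\lambda_f\nabla_yf=0,\qquad \lambda_{s_\alpha}\ge0,\qquad \lambda_{s_\alpha}s_\alpha=0 .
\end{equation}
Put $\lambda_*=\sum_f\lambda_f\partial_zf$. The point is a \emph{KKT point} if it has a multiplier vector with $\lambda_*>0$. It is a \emph{Fritz John point} if it has a nonzero multiplier vector with $\lambda_*\ge0$. Every local minimizer is a Fritz John point \cite{MF}.

We add a dummy index $0$ by setting
\[
y_0:=0,\qquad \partial_0f:=-\sum_{k=1}^n\partial_kf .
\]
Thus $\sum_{k=0}^n\partial_kf=0$ for every $f$, and \eqref{eq:mult} implies
\begin{equation}\label{eq:cut}
\sum_f\lambda_f\sum_{k\in B}\partial_kf=0\qquad\text{for every }B\subset\{0,\dots,n\}.
\end{equation}

\section{Continuation method for ordered problems}\label{sec:general}

\subsection{Sufficiency of the KKT conditions}

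\begin{definition}
A constraint $f$ is \emph{owned} by $i\in\{0,\dots,n\}$ if $\partial_if<0$ everywhere, and each of the derivatives $\partial_zf$ and $\partial_kf$, $k\in\{0,\dots,n\}\setminus\{i\}$, is either positive everywhere or identically zero. We write $S(f)=\{k:\partial_kf>0\}$ and draw an arc from $i$ to each $k\in S(f)$.

Problem \eqref{P} is \emph{ordered} if
\begin{enumerate}
\item each $c_i$ is owned by $i$;
\item each $s_\alpha$ is owned by an index outside $E$;
\item from each $i\in E$, a directed path leads to an index outside $E$.
\end{enumerate}
An ordered problem is \emph{irreducible} if its graph on $\{0,\dots,n\}$ is strongly connected and some constraint depends on $z$.
\end{definition}

Let $f$ be owned by $i$. For two points $(y,z)$ and $(y',z')$ put $d=y'-y$, so that $d_0=0$. Integration along the segment between them gives
\begin{equation}\label{eq:secant}
f(y',z')-f(y,z)=\sum_{k\in S(f)}\omega_k\,(d_k-d_i)+\omega_z\,(z'-z).
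\end{equation}
Here $\omega_k>0$ and $\omega_z\ge0$, and $\omega_z>0$ exactly when $f$ depends on $z$.

\begin{lemma}\label{lem:sign}
In an ordered problem, every multiplier vector is nonnegative. If it is nonzero, then some inequality has a positive multiplier.
\end{lemma}

\begin{proof}
Apply \eqref{eq:cut} to $B=\{i\in E:\lambda_{c_i}<0\}$. If the owner of $f$ is outside $B$, then $\lambda_f\ge0$ and $\sum_{k\in B}\partial_kf\ge0$. Otherwise $f=c_i$ with $i\in B$, so $\lambda_f<0$ and $\sum_{k\in B}\partial_kf=-\sum_{k\notin B}\partial_kf\le0$. All terms of \eqref{eq:cut} are therefore nonnegative, and all vanish. Hence no arc leaves $B$, and condition (3) gives $B=\emptyset$.

If all inequality multipliers vanish, then $-\lambda$ is also a multiplier vector, so $\lambda=0$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\lambda$ be a multiplier vector at a feasible point $(y,z)$ of an ordered problem, and let $\mathcal R=\{f:\lambda_f>0\}$. Suppose that $z'\le z$ and that $f(y',z')\ge0$ for all $f\in\mathcal R$. Then $f(y',z')=0$ for all $f\in\mathcal R$. If some $f\in\mathcal R$ depends on $z$, then $z'=z$.
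\end{lemma}

\begin{proof}
Let $f\in\mathcal R$ have owner $i$, and put $C(f)=\{i\}\cup S(f)$. Since $f(y,z)=0$, formula \eqref{eq:secant} yields
\begin{equation}\label{eq:sub}
\sum_{k\in S(f)}\omega_k(d_k-d_i)\ge0 .
\end{equation}
Let $\mathcal R'$ consist of those $f\in\mathcal R$ for which $d$ is not constant on $C(f)$, and suppose that $\mathcal R'\neq\emptyset$. Let $m$ be the maximum of $d$ on $\bigcup_{f\in\mathcal R'}C(f)$, and put $B=\{k:d_k\ge m\}$.

No $f\in\mathcal R'$ has its owner in $B$, since the left side of \eqref{eq:sub} would then be negative. So $\sum_{k\in B}\partial_kf\ge0$ for every $f\in\mathcal R'$, with strict inequality for an $f$ at which $m$ is attained. For $f\in\mathcal R\setminus\mathcal R'$, the set $C(f)$ is contained in $B$ or disjoint from it, so $\sum_{k\in B}\partial_kf=0$. The remaining multipliers are zero by Lemma \ref{lem:sign}. This contradicts \eqref{eq:cut}.

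Thus $\mathcal R'=\emptyset$, and \eqref{eq:secant} becomes $0\le f(y',z')=\omega_z(z'-z)\le0$ for every $f\in\mathcal R$.
\end{proof}

\begin{theorem}\label{thm:KKT}
Every KKT point of an ordered problem is a global minimizer. If the problem has an interior point, then every Fritz John point, and hence every local minimizer, is a KKT point.
\end{theorem}

\begin{proof}
At a KKT point, some $f\in\mathcal R$ depends on $z$. By Lemma \ref{lem:rigid}, no feasible point has $z'<z$.

Let $(y,z)$ be a Fritz John point with $\lambda_*=0$, and let $(y',z')$ be interior. No $f\in\mathcal R$ depends on $z$, so Lemma \ref{lem:rigid} applies to $(y',z)$ and shows that every $f\in\mathcal R$ vanishes at $(y',z')$. But $\mathcal R$ contains an inequality by Lemma \ref{lem:sign}, a contradiction.
\end{proof}

\subsection{A barrier path without singular points}

For the rest of this section the problem is ordered and irreducible. Each $i\in\{0,\dots,n\}\setminus E$ then owns a nonempty set $I_i$ of inequalities. We form the reciprocal barrier \cite{FM} separately for each owner:
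\[
\Phi_i:=\Bigl(\sum_{\alpha\in I_i}\frac1{s_\alpha}\Bigr)^{-1}.
\]
For positive $s_\alpha$, this is a concave function of $(s_\alpha)_{\alpha\in I_i}$ that increases strictly in each argument and is at most their minimum. For $\mu>0$, our barrier problem is
\begin{equation}\tag{$\mathcal P_\mu$}\label{Pmu}
\min z\quad\text{over interior points with }\Phi_i\ge\mu\text{ for all }i\notin E .
\end{equation}
It is convex when the constraints of \eqref{P} are affine. We associate with it the system $F_\mu(y,z)=0$, where
\[
F_{\mu,i}:=c_i\quad(i\in E),\qquad F_{\mu,i}:=\Phi_i-\mu\quad(i\in\{0,\dots,n\}\setminus E).
\]
These are $n+1$ equations in $n+1$ unknowns, and they contain no multipliers.

\begin{proposition}\label{prop:nonsingular}
The Jacobian $\partial F_\mu/\partial(y,z)$ is nonsingular wherever all $s_\alpha$ are positive.
\end{proposition}

\begin{proof}
We have $\nabla\Phi_i=\sum_{\alpha\in I_i}(\Phi_i/s_\alpha)^2\nabla s_\alpha$. A vector $(d,\zeta)$ in the kernel, with $d_0=0$, therefore satisfies
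\[
\sum_{k:\,i\to k}p_{ik}(d_k-d_i)+b_i\zeta=0,\qquad i=0,\dots,n,
\]
where $p_{ik}>0$, $b_i\ge0$ and some $b_i$ is positive. After a change of sign we may assume $\zeta\le0$. If $i$ maximizes $d$, all terms in row $i$ are nonpositive, so every successor of $i$ also maximizes $d$. Strong connectivity gives $d\equiv d_0=0$, and then $\zeta=0$.
\end{proof}

\begin{lemma}\label{lem:CW}
Let $(y,z)$ and $(y',z')$ be interior points with $z'\le z$ and $\Phi_i(y',z')\ge\Phi_i(y,z)$ for all $i\notin E$. Then the two points coincide.
\end{lemma}

\begin{proof}
Let $i$ maximize $d=y'-y$ over $\{0,\dots,n\}$. By \eqref{eq:secant}, $f(y',z')\le f(y,z)$ for each $f$ owned by $i$. Equality holds in each case: for $i\in E$ both sides vanish, and for $i\notin E$ we use the strict monotonicity of $\Phi_i$. Hence every successor of $i$ maximizes $d$. It follows that $d\equiv0$ and that every constraint has the same value at both points. One of them increases strictly with $z$, so $z'=z$.
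\end{proof}

\begin{theorem}\label{thm:path}
Let \eqref{P} be ordered and irreducible. Assume that the feasible points with $z\le\bar z$ form a compact set for each $\bar z$, and that $(\mathcal P_{\bar\mu})$ is feasible for some $\bar\mu>0$.
\begin{enumerate}
\item For $0<\mu\le\bar\mu$, the system $F_\mu=0$ has exactly one interior solution $(y_\mu,z_\mu)$. It is the unique minimizer of \eqref{Pmu}.
\item As $\mu\downarrow0$, $z_\mu$ decreases to the minimum of \eqref{P}, and all limit points of $(y_\mu,z_\mu)$ are global minimizers.
\item Suppose that the constraints are jointly $C^1$ in $(y,z)$ and a parameter $\theta\in[0,1]$, and that the assumptions hold for each $\theta$ with the same $\bar\mu$. Then the solution is a $C^1$ function of $(\theta,\mu)\in[0,1]\times(0,\bar\mu]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $(y^0,z^0)$ be feasible for $(\mathcal P_{\bar\mu})$, and put $\beta_i^t=(1-t)\Phi_i(y^0,z^0)+t\mu$. Consider the set of $t\in[0,1]$ for which some interior point satisfies $\Phi_i=\beta_i^t$ for all $i\notin E$. It contains $0$. It is open by Proposition \ref{prop:nonsingular} and the implicit function theorem. The points in question satisfy $s_\alpha\ge\mu$, and $z\le z^0$ by Lemma \ref{lem:CW}. They thus lie in a compact set of interior points, so the set of $t$ is also closed and contains $1$. Both uniqueness statements, and minimality, follow from Lemma \ref{lem:CW}.

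(2) By (1), $z_\mu$ is nondecreasing in $\mu$, so the solutions stay in a compact set. The matrix $(\partial_kF_{\mu,i})_{i,k=0}^n$ has zero row sums and nonnegative off-diagonal entries. It generates a finite Markov chain, and so has a probability vector $\pi$ in its left kernel. Put
\[
\lambda_{c_i}=\pi_i\quad(i\in E),\qquad \lambda_{s_\alpha}=\pi_i(\mu/s_\alpha)^2\quad(\alpha\in I_i).
\]
Then $\sum_f\lambda_f\nabla_yf=0$ at $(y_\mu,z_\mu)$. Since $\sum_{\alpha\in I_i}\mu/s_\alpha=1$, we also have
\[
0\le\lambda_{s_\alpha}s_\alpha\le\mu,\qquad 1/|I|\le\sum_f\lambda_f\le1 .
\]
Passing to a subsequence, we see that every limit point is a Fritz John point. It is a global minimizer by Theorem \ref{thm:KKT}.

(3) The implicit function theorem gives local $C^1$ branches of interior solutions, and by (1) they agree.
\end{proof}

\section{Application to the shallow water equations}\label{sec:application}

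\subsection{The equations and their discretization}

With discharge $Q$, level $H$, wetted area $A(x,H)$ and conveyance $K(x,H)$, the Saint-Venant equations are
\begin{equation}\label{eq:SV}
\partial_tA+\partial_xQ=0,\qquad
\partial_tQ+\partial_x\frac{Q^2}{A}+gA\Bigl(\partial_xH+\frac{Q|Q|}{K^2}\Bigr)=0 .
\end{equation}
The zero-inertia equations drop the first two terms of the momentum equation.

We use a staggered grid with cells $1,\dots,M$ and faces $0,\dots,M$, where face $i$ is the downstream boundary of cell $i$. A face is \emph{free} (open water), \emph{controlled} (a structure whose discharge we choose) or \emph{prescribed} (a given hydrograph). Only faces $0$ and $M$ may be prescribed, and at least one face is controlled. The outer levels $H_{0,j}$ and $H_{M+1,j}$, where needed, are given. A \emph{reach} is a maximal run of cells joined by free faces.

Given initial levels $H_{i,0}$ and lateral inflows $r_{i,j}$, the implicit scheme reads, for $j=1,\dots,T$,
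\begin{align}
V_i(H_{i,j})-V_i(H_{i,j-1})&=\Delta t\,(Q_{i-1,j}-Q_{i,j}+r_{i,j}),\label{eq:mass}\\
Q_{i,j}&=q_i(H_{i,j},H_{i+1,j})\qquad\text{at free faces.}\label{eq:law}
\end{align}
A solution is called a \emph{trajectory}. We make two assumptions on the cell volumes $V_i$ and the discharge laws $q_i$.
\begin{itemize}
\item[GEO] $V_i\in C^1(\R)$, and $V_i'\ge a$ for some $a>0$.
\item[LAW] $q_i\in C^1(\R^2)$, $\partial_1q_i>0>\partial_2q_i$, and $q_i(h,h)=0$.
\end{itemize}
Condition GEO holds for any smooth bathymetry once $V_i$ is continued linearly outside the wet range. Condition LAW holds for the upwind law
\[
q_i(h,h')=K_i(\max\{h,h'\})\;\sigma\Bigl(\frac{h-h'}{\Delta x}\Bigr),
\]
where $K_i>0$ is a nondecreasing $C^1$ conveyance (Ch\'ezy or Manning, say), and $\sigma$ is the inverse of the smoothed friction function $v\mapsto v\sqrt{v^2+\epsilon_0}$, $\epsilon_0>0$. The product is $C^1$ because $\sigma$ vanishes where the maximum has its kink.

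\subsection{The control problem and its linear approximation}\label{sec:problem}

We minimize $z$ over trajectories, subject to constraints of the following four kinds. Each individual inequality has its own weight $w\ge0$, and is \emph{hard} if $w=0$.
\begin{itemize}
\item[C1] At every controlled face and every time, $Q^-_{i,j}-wz\le Q_{i,j}\le Q^+_{i,j}+wz$.
\item[C2] Any number of level bounds $H_{i,j}\ge H^-_{i,j}-wz$ and $H_{i+1,j}\le H^+_{i+1,j}+wz$ on cells adjacent to a face $i$ that is not free.
\item[C3] Any number of capacity bounds $Q_{i,j}\le\Gamma_{i,j}(H_{i,j},H_{i+1,j})$ at controlled faces. Here $\Gamma_{i,j}$ is $C^1$, and each of $\partial_1\Gamma_{i,j}$, $-\partial_2\Gamma_{i,j}$ is positive everywhere or identically zero.
\item[C4] Any number of power requirements $Q_{i,j}\ge e^{-wz}\,\Pi_{i,j}(H_{i,j-1}-H_{i+1,j-1})$ at controlled faces. Here $\Pi_{i,j}$ is $C^1$, with $\Pi_{i,j}>0>\Pi_{i,j}'$.
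\end{itemize}
Taking $Q^+=0$ and $w=1$ at one structure minimizes its flood peak. If $\Pi_{i,j}$ is the discharge that meets a load at a given head, then C4 with $w=1$ maximizes the fraction $e^{-z}$ of its load that every plant delivers at all times. The bounds C2 limit the level from above at the upstream end of a reach and from below at its downstream end. Corollary \ref{cor:tracking} will extend them to all cells.

For the continuation method we add a nondegeneracy assumption.
\begin{itemize}
\item[LVL] Each reach carries a bound C2 at time $T$, and some weight is positive.
\end{itemize}

To define the outer homotopy, choose constants $\bar a_i,\bar k_i>0$ and $\bar\Gamma_{i,j},\bar\Pi_{i,j}$. Replace $V_i$, $q_i$, $\Gamma_{i,j}$ and the right side of C4 by
\begin{gather*}
\theta V_i(h)+(1-\theta)\bar a_ih,\qquad \theta q_i(h,h')+(1-\theta)\bar k_i(h-h'),\\
\theta\Gamma_{i,j}+(1-\theta)\bar\Gamma_{i,j},\qquad \theta e^{-wz}\Pi_{i,j}+(1-\theta)(\bar\Pi_{i,j}-wz).
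\end{gather*}
Call the resulting problem $(\mathcal P^\theta)$. It is a linear program at $\theta=0$ and the original problem at $\theta=1$. Conditions GEO and LAW hold for every $\theta\in[0,1]$, and we suppress $\theta$ in the notation.

\subsection{Global optimality and convergence of the homotopy}

Define the cumulative flows $N_{i,j}=\Delta t\sum_{l=1}^jQ_{i,l}$, with $N_{i,0}=0$. The mass balance \eqref{eq:mass} is equivalent to
\begin{equation}\label{eq:N}
V_i(H_{i,j})=V_i(H_{i,0})+\Delta t\sum_{l=1}^jr_{i,l}+N_{i-1,j}-N_{i,j}.
\end{equation}
Let $y\in\R^n$ collect the $N_{i,j}$ with $j\ge1$ at free and controlled faces. By GEO, $y$ is a global $C^1$ coordinate on the manifold defined by \eqref{eq:mass} and the prescribed flows. Hence KKT points and local minimizers in the variables $(Q,H,z)$ correspond to those in the variables $(y,z)$. The remaining equalities are
\begin{equation}\label{eq:c}
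c_{i,j}:=\Delta t\,q_i(H_{i,j},H_{i+1,j})-N_{i,j}+N_{i,j-1}=0\qquad\text{at free faces.}
\end{equation}

\begin{lemma}\label{lem:compare}
Assume GEO. Let each $q_i$ be continuous, nondecreasing in its first argument, nonincreasing in its second, and zero on the diagonal.
\begin{enumerate}
\item Let $(Q,H)$ be a trajectory, let $(\tilde Q,\tilde H)$ satisfy \eqref{eq:mass} with the same data, and let $\eta\ge0$. Suppose that $\Delta t\,(\tilde Q_{i,j}-q_i(\tilde H_{i,j},\tilde H_{i+1,j}))\le\eta$ at free faces and $\Delta t\,(\tilde Q_{i,j}-Q_{i,j})\le\eta$ at the others. Then $\tilde N_{i,j}-N_{i,j}\le j\eta$ for all $i,j$.
\item Each choice of controlled discharges determines exactly one trajectory. Bounded sets of controls give bounded sets of trajectories.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $d=\tilde N-N$, and let $i$ maximize $d_{\cdot,j}$. If face $i$ is free, \eqref{eq:N} gives $\tilde H_{i,j}\le H_{i,j}$ and $\tilde H_{i+1,j}\ge H_{i+1,j}$, so $\Delta t(\tilde Q_{i,j}-Q_{i,j})\le\eta$. At other faces this is assumed. Hence $d_{i,j}\le d_{i,j-1}+\eta$, and induction on $j$ applies.

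(2) Uniqueness follows from (1) with $\eta=0$. For existence at time $j$, substitute \eqref{eq:law} in \eqref{eq:mass} and consider the left side minus the right side on the cube $[-L,L]^M$, with $L$ exceeding the outer levels in absolute value. Where $H_{i,j}=L$, no free face carries water into cell $i$, so the $i$th residual is positive for large $L$. Likewise it is negative where $H_{i,j}=-L$. By the Poincar\'e--Miranda theorem, a continuous map with these signs on opposite faces of a cube has a zero. The number $L$ can be chosen uniformly for bounded data.
\end{proof}

\begin{proposition}\label{prop:ordered}
Assume GEO and LAW, and fix $\theta\in[0,1]$. In the variables $(y,z)$, problem $(\mathcal P^\theta)$ is ordered. Under LVL it is irreducible, and its feasible points with $z\le\bar z$ form a compact set.
\end{proposition}

\begin{proof}
First regard all $N_{i,j}$ as variables, including those with $j=0$ and those at prescribed faces. By \eqref{eq:N}, $H_{i,j}$ increases with $N_{i-1,j}$ and decreases with $N_{i,j}$. Writing inequalities as $s\ge0$, we find the following signs.
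\begin{center}
\begin{tabular}{lll}
\hline
Constraint & Negative derivative & Positive derivatives\\
\hline
\eqref{eq:c} & $N_{i,j}$ & $N_{i,j-1}$, $N_{i\pm1,j}$\\
C1, upper & $N_{i,j}$ & $N_{i,j-1}$\\
C1, lower & $N_{i,j-1}$ & $N_{i,j}$\\
C2, lower & $N_{i,j}$ & $N_{i-1,j}$\\
C2, upper & $N_{i,j}$ & $N_{i+1,j}$\\
C3 & $N_{i,j}$ & $N_{i,j-1}$, possibly $N_{i\pm1,j}$\\
C4 & $N_{i,j-1}$ & $N_{i,j}$, possibly $N_{i\pm1,j-1}$\\
\hline
\end{tabular}
\end{center}
Faces outside $0,\dots,M$ are omitted. The entries marked ``possibly'', and the derivatives in $z$, are positive everywhere or identically zero.

Each constraint depends only on differences of the $N_{i,j}$. Therefore $\partial_0f$ is the sum of its derivatives with respect to the entries that are data, and we may identify all those entries with the index $0$. Each constraint involves a component of $y$. So it is owned by the entry in the middle column, or by $0$ if that entry is a datum. No inequality is owned by a free face, and the arcs $(i,j)\to(i,j-1)$ lead from every index to $0$. The problem is ordered.

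The lower bounds C1 lead from $0$ to every controlled index. Under LVL, a bound C2 leads from such an index, or from $0$, into each reach at time $T$. From there the arcs of \eqref{eq:c} lead to all free faces of that reach at all times. This proves irreducibility.

If $z\le\bar z$, then C1 bounds the controls, and Lemma \ref{lem:compare} bounds $y$. A constraint with $w>0$ then bounds $z$ from below. The feasible set is closed.
\end{proof}

We write $(\mathcal P_\mu^\theta)$ and $F_\mu^\theta$ for the barrier problem and the system associated with $(\mathcal P^\theta)$.

\begin{theorem}\label{thm:main}
Assume GEO and LAW.
\begin{enumerate}
\item For each $\theta\in[0,1]$, every KKT point of $(\mathcal P^\theta)$ is a global minimizer. If there is an interior point, so is every local minimizer.
\item Assume also LVL, and that $(\mathcal P^\theta_{\bar\mu})$ is feasible for all $\theta$. Then $F_\mu^\theta=0$ has exactly one interior solution for each $(\theta,\mu)\in[0,1]\times(0,\bar\mu]$. This solution is nonsingular and $C^1$ in $(\theta,\mu)$. At $\theta=0$ it is the minimizer of a convex problem. At $\theta=1$ it approaches the set of global minimizers of the original problem as $\mu\downarrow0$.
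\item Such a $\bar\mu>0$ exists whenever the only hard constraints are bounds C1 that can be satisfied strictly.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (1) and (2) follow from Propositions \ref{prop:ordered} and \ref{prop:nonsingular} and Theorems \ref{thm:KKT} and \ref{thm:path}. For (3), choose controls at distance at least $\gamma>0$ from the hard bounds, take their trajectory, and let $z\to\infty$. All other slacks tend to infinity, and no index owns more than $M+1$ bounds C1. So any $\bar\mu<\gamma/(M+1)$ works for all $\theta$.
\end{proof}

Part (1) does not depend on the algorithm. It certifies a KKT point found by any solver, whichever bounds are active.

We now pass to level bounds in all cells. The following assumption says that the river flows downstream.
\begin{itemize}
\item[DWN] Faces $0$ and $M$ are not free. Prescribed discharges are nonnegative, and the bounds C1 are hard with $0\le Q^-<Q^+$. Lateral inflows enter only the first cell of a reach, and withdrawals leave only its last cell. The initial levels decrease strictly along each reach.
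\end{itemize}

\begin{lemma}\label{lem:down}
Under DWN and the hypotheses of Lemma \ref{lem:compare}, every trajectory with nonnegative controls has strictly decreasing levels along each reach at all times.
\end{lemma}

\begin{proof}
Let $j$ be the first time at which this fails. Choose a maximal run of cells $k,\dots,l$ in one reach with $k<l$ and $H_{k,j}\le\dots\le H_{l,j}$. Then $Q_{k-1,j}\ge0\ge Q_{k,j}$ and $r_{k,j}\ge0$, so $H_{k,j}\ge H_{k,j-1}$. Similarly $Q_{l-1,j}\le0\le Q_{l,j}$ and $r_{l,j}\le0$, so $H_{l,j}\le H_{l,j-1}$. Hence $H_{k,j-1}\le H_{l,j-1}$, contrary to the choice of $j$.
\end{proof}

\begin{corollary}\label{cor:tracking}
Assume GEO, LAW and DWN, and let the targets $H^*_{i,j}$ be constant in $i$ along each reach. Consider
\[
\min\ \max_{1\le i\le M,\ 1\le j\le T}|H_{i,j}-H_{i,j}^*|\quad\text{subject to \eqref{eq:mass}, \eqref{eq:law} and C1},
\]
in epigraph form. Every KKT point and every local minimizer is a global minimizer, and the homotopy of Theorem \ref{thm:main} solves the problem.
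\end{corollary}

\begin{proof}
By Lemma \ref{lem:down}, only the upper bound in the first cell of a reach and the lower bound in its last cell can be active, and these imply the other level bounds. They are of type C2 with $w=1$. Deleting the others changes neither the feasible set nor the KKT points, and all parts of Theorem \ref{thm:main} apply to what remains.
\end{proof}

\subsection{Complexity of level tracking}

We do not bound the number of Newton steps along the homotopy. The same order structure, however, gives an elementary algorithm with an explicit bound.

Suppose that the constraints are hard bounds C1 with $Q^-\le Q^+$, and a nonempty set of bounds C2 with $w=1$. This includes Corollary \ref{cor:tracking}. Let $z^*$ be the optimal value. Let $D$ bound $|N_{i,j}|$ on all trajectories satisfying C1, and let $\Lambda\ge1$ bound $|\partial c_{i,j}/\partial N_{i,j}|$ on $[-D,D]^n$. Note that $n\le(M+1)T$.

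\begin{theorem}\label{thm:complexity}
Assume GEO and LAW. Given $z$ and $\varepsilon>0$, one can either certify that $z<z^*$ or find admissible controls with objective value at most $z+\varepsilon$, using at most
\[
\frac{6\,nTD\Lambda}{a\,\varepsilon}
\]
coordinate updates, each followed by $O(1)$ constraint evaluations. Bisection on $z$ therefore yields a $2\varepsilon$-optimal schedule at the cost of a logarithmic factor.
\end{theorem}

\begin{proof}
Express the inequalities in units of volume: multiply C1 by $\Delta t$, and apply the cell's volume function to both sides of C2. The derivative of each with respect to its owner is then $-1$. Put $\eta=a\varepsilon/(3T)$ and start from $y=(D,\dots,D)$. While some constraint $f$, equality or inequality, has $f(y)<-\eta$, lower the coordinate that owns it by $\eta/\Lambda$. If the owner is $0$, or if the coordinate would fall below $-D$, stop and report $z<z^*$. There are at most $2nD\Lambda/\eta$ updates, and each affects $O(1)$ constraints.

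We claim that $y\ge y'$ throughout, for every feasible $(y',z)$. Suppose that $y\ge y'$ and $f(y)<-\eta$. The owner $k$ of $f$ is not $0$, since otherwise $f(y)\ge f(y')\ge0$. Let $\hat y$ be $y$ with its $k$th coordinate replaced by $y'_k$. Then $f(\hat y)\ge f(y')\ge0$, whence $\Lambda(y_k-y_k')>\eta$. So the update preserves $y\ge y'\ge-D$. This proves the claim and the correctness of the report.

If no report is made, we end with a solution $(\tilde Q,\tilde H)$ of \eqref{eq:mass} at which all constraints are at least $-\eta$. Clip its controlled discharges to their bounds, and let $(Q,H)$ be the resulting trajectory. For $d=\tilde N-N$ we have $|d_{i,j}|\le T\eta$ at faces that are not free, and $d_{i,j}\le T\eta$ everywhere by Lemma \ref{lem:compare}. For an upper bound C2, \eqref{eq:N} gives
\[
V_{i+1}(H_{i+1,j})=V_{i+1}(\tilde H_{i+1,j})-d_{i,j}+d_{i+1,j}\le V_{i+1}(H^+_{i+1,j}+z)+3T\eta .
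\]
Thus $H_{i+1,j}\le H^+_{i+1,j}+z+\varepsilon$. For a lower bound,
\[
V_i(H_{i,j})=V_i(\tilde H_{i,j})-d_{i-1,j}+d_{i,j}\ge V_i(H^-_{i,j}-z)-3T\eta ,
\]
and so $H_{i,j}\ge H^-_{i,j}-z-\varepsilon$.
\end{proof}

\subsection{The full equations on an overdamped grid}

We now restore both inertial terms. Assume that $r=0$ and that faces $0$ and $M$ are not free. For $Q>0$ put $P=Q/A^2$. Using the mass balance, the momentum equation in \eqref{eq:SV} becomes
\[
\partial_tP=P^2\partial_xA-\frac gA\,\partial_xH-\frac{gA^3P^2}{K^2}.
\]
Accordingly, we replace \eqref{eq:law} at free faces by
\begin{equation}\label{eq:full}
Q_{i,j}=A_i(H_{i,j})^2P_{i,j},\qquad P_{i,j}-P_{i,j-1}=\Delta t\,G_i(P_{i,j},H_{i,j},H_{i+1,j}),
\end{equation}
where $P_{i,0}$ is given and
\[
G_i(P,h,h')=P^2\,\frac{A_{i+1}(h')-A_i(h)}{\Delta x}+\frac{g\,(h-h')}{A_i(h)\,\Delta x}-\frac{gA_i(h)^3P^2}{K_i(h)^2}.
\]
An \emph{operating range} is a product of open intervals for the $H_{i,j}$ and $P_{i,j}$, on which $A_i$ and $K_i$ are $C^1$ and $P$, $A_i$, $A_i'$, $K_i$ are positive. The following condition requires friction to dominate inertia within each cell.
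\begin{itemize}
\item[OVD] For each free face there is a $\tau_i>0$ such that $\Psi_i:=A_i(h)^2P+\tau_iG_i$ satisfies, on the operating range,
\[
\partial_h\Psi_i>0>\partial_{h'}\Psi_i,\qquad
-\frac{\partial_P\Psi_i}{\tau_i}>\frac{\partial_h\Psi_i}{V_i'(h)}-\frac{\partial_{h'}\Psi_i}{V_{i+1}'(h')}.
\]
\end{itemize}

\begin{theorem}\label{thm:inertia}
Assume GEO and OVD, and minimize $z$ subject to \eqref{eq:mass}, \eqref{eq:full} and C1--C4. Every KKT point in the operating range is optimal among all feasible points in that range, for any $\Delta t$, $T$ and $M$.
\end{theorem}

\begin{proof}
We adapt the order used for overdamped oscillator chains in \cite{BMK}. At free faces add the variables $Z_{i,j}=N_{i,j}+\tau_iP_{i,j}$, the $Z_{i,0}$ being data. Then $P_{i,j}=(Z_{i,j}-N_{i,j})/\tau_i$, and by \eqref{eq:N} the operating range is an open convex set in the variables $(N,Z)$. The equations \eqref{eq:full} are equivalent to
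\begin{align*}
\Delta t\,A_i(H_{i,j})^2P_{i,j}-N_{i,j}+N_{i,j-1}&=0,\\
\Delta t\,\Psi_i(P_{i,j},H_{i,j},H_{i+1,j})-Z_{i,j}+Z_{i,j-1}&=0 .
\end{align*}
Both left sides depend only on differences of the $N$ and $Z$ entries. The first has positive derivatives in $Z_{i,j}$, $N_{i-1,j}$ and $N_{i,j-1}$, so it is owned by its remaining argument $N_{i,j}$. The second has positive derivatives in $Z_{i,j-1}$ and $N_{i\pm1,j}$. Its derivative in $N_{i,j}$ is
\[
\Delta t\Bigl(-\frac{\partial_P\Psi_i}{\tau_i}-\frac{\partial_h\Psi_i}{V_i'}+\frac{\partial_{h'}\Psi_i}{V_{i+1}'}\Bigr)>0,
\]
so it is owned by $Z_{i,j}$. The inequalities are as in Proposition \ref{prop:ordered}, and the arcs backward in time lead to $0$. The problem is ordered, and Theorem \ref{thm:KKT} applies.
\end{proof}

\begin{remark}
Consider a wide Ch\'ezy channel, per unit width, with neighbouring depths $b,b'$ and a bed drop $\delta$ per cell. Put $\kappa=g\Delta x/C^2$ and $\tau=t\,\Delta x$. Then OVD reads
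\[
2bP+t\Bigl(\frac{g(b'-\delta)}{b^2}-P^2\Bigr)>0,\qquad bP^2<g,\qquad
2P(\kappa-b')+2tP^2>\frac{b^2}t+\frac{tg(b+b'-\delta)}{b^2}.
\]
The second inequality is subcriticality. At uniform flow with Froude number $\Fr$, take $t=b^2/\sqrt{gb}$ and $\beta=\delta/b$. The other two become $1+2\Fr-\Fr^2>\beta$ and $2\beta/\Fr+\beta>3+2\Fr-2\Fr^2$. All three hold if $2\Fr\le\beta\le1$, and then they hold on a range around that flow. For a depth of $2$ m, a slope of $2\cdot10^{-4}$ and $\Fr=0.15$, this allows cells of $3$ to $10$ km. Unlike Theorem \ref{thm:main}, Theorem \ref{thm:inertia} does not cover arbitrarily fine grids.
\end{remark}

\subsection{Concave discharge laws and pipeline networks}

Gas and pressurized water networks were suggested in \cite{BPV} as further applications. For these, Lemma \ref{lem:compare} gives ordinary convexity. Consider one pipe, that is, a single reach with $r=0$, strictly decreasing initial state, and end flows $u=(Q_{0,j},Q_{M,j})_j\ge0$.
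\begin{itemize}
\item[CCV] $V_i(h)=a_ih$ with $a_i>0$. Each $q_i$ satisfies the hypotheses of Lemma \ref{lem:compare} and is concave on $\{h\ge h'\ge0\}$.
\end{itemize}
Friction-dominated isothermal flow in a horizontal pipe satisfies CCV, with $H$ the pressure and $q_i=\kappa_i\sqrt{h^2-h'^2}$ on this cone. So does the Hazen--Williams law $\kappa_i(h-h')^{0.54}$ with linear storage. Call $(\tilde Q,\tilde H)$ a \emph{relaxed trajectory} if it satisfies \eqref{eq:mass} and
\[
\tilde H_{1,j}\ge\dots\ge\tilde H_{M,j}\ge0,\qquad 0\le\tilde Q_{i,j}\le q_i(\tilde H_{i,j},\tilde H_{i+1,j})\quad(0<i<M).
\]
These conditions define a convex set. For gas they are second-order cone constraints.

\begin{theorem}\label{thm:gas}
Assume CCV, and let $\ell:\R\to\R$ be convex. A relaxed trajectory and the trajectory with the same end flows satisfy, for every $j$,
\begin{equation}\label{eq:major}
H_{1,j}\le\tilde H_{1,j},\qquad H_{M,j}\ge\tilde H_{M,j},\qquad \sum_ia_i\ell(H_{i,j})\le\sum_ia_i\ell(\tilde H_{i,j}).
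\end{equation}
The set of $u\ge0$ whose trajectory has nonnegative pressures is convex. On it, $H_{1,j}$, $-H_{M,j}$ and $\sum_ia_i\ell(H_{i,j})$ are convex functions of $u$.
\end{theorem}

\begin{proof}
Fix $j$ and omit it. By Lemma \ref{lem:compare}, $d=\tilde N-N\le0$, with $d_0=d_M=0$. Since $a_i(\tilde H_i-H_i)=d_{i-1}-d_i$, the first two inequalities follow. Let $\ell'$ be the right derivative. Then
\[
\sum_ia_i\bigl(\ell(\tilde H_i)-\ell(H_i)\bigr)\ge\sum_{i=1}^M\ell'(H_i)(d_{i-1}-d_i)=\sum_{i=1}^{M-1}d_i\bigl(\ell'(H_{i+1})-\ell'(H_i)\bigr)\ge0,
\]
because $H_{i+1}<H_i$ by Lemma \ref{lem:down}. By the same lemma and CCV, a convex combination of two trajectories with nonnegative pressures is a relaxed trajectory. Applying \eqref{eq:major} to it, and using the convexity of $\ell$, gives the remaining assertions.
\end{proof}

\begin{remark}
Join such pipes along an arbitrary graph, with linear flow balances at the nodes and nonnegative pressure bounds that are constant along each pipe. Suppose that the stations can throttle, so that pressures are coupled only by bounds $H^{\rm inlet}\le\rho H^{\rm outlet}$ on compression ratios. Let the cost be a convex function of the end flows plus terms $\sum_ia_i\ell_j(H_{i,j})$. By \eqref{eq:major}, simulating the end flows of a relaxed optimum preserves feasibility and does not raise the cost. One convex program therefore solves the transient problem globally. Exactness results are known for steady flow \cite{SK}, whereas solutions of transient relaxations have been observed to violate the flow equations \cite{RWK}. The mechanism here is that of \cite{SL}, extended to pressure bounds and two-sided tracking costs. Passive junctions and compressor fuel costs are not covered.
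\end{remark}

\subsection{Examples: the limits of the theorem}

In all three examples $\Delta t=1$, $T=2$, the initial level is $0$, and $u_j$ is the controlled discharge at time $j$.

\begin{example}[Finite $p$-norms]\label{ex:norm}
Let $1\le p<\infty$. Take one cell with inflows $(0,4)$ and releases $u_j\in[0,2]$, and minimize $|H_1|^p+|H_2|^p$, the index denoting time. Fix $b\in(1,2^{1/p})$. Let $V$ be smooth and convex, with $V(h)=h$ for $h\le b$ and $V(2^{1/p})>2$. This is a channel with a floodplain. Near $u=(1,2)$ the cost is $u_1^p+(4-u_1-u_2)^p\ge2$, with equality at $(1,2)$. This local minimizer is not global, since $u=(0,2)$ costs $V^{-1}(2)^p<2$.

For $p=2$ the local minimizer is strict, so the logarithmic barrier problem has at least two stationary points for small $\mu$. We can make $V$ positive, keeping it convex and increasing, by adding a constant and modifying it below the reachable levels. The example then meets the hypotheses of the uniqueness theorem in \cite[Section 4]{BPV}. The argument there concerns injectivity of the Hessian on the tangent space, which is weaker than nonsingularity of the reduced Hessian.
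\end{example}

In the next two examples a cell is fed by a lake at level $0$. We take $V(h)=e^h-1$ on the reachable levels, put $W(h)=V(h)+h$, and minimize the largest absolute level.

\begin{example}[Inertia]
Let the inflow obey $\frac12(Q_j-Q_{j-1})+\frac12Q_j=-H_j$, with $Q_0=0$. Then
\[
W(H_1)=-u_1,\qquad W(H_2)=\psi(H_1)-u_2,\qquad \psi(h):=e^h-1-h/2 .
\]
Take $u_1\in[0,2-1/e]$, so that $H_1$ ranges over $[-1,0]$, and $u_2\in[2,3]$. On $[-1,0]$ the function $\psi$ is strictly convex with an interior minimum, and $\psi(-1)<\psi(0)=0$. Hence $W(H_2)\le-2<W(-1)$, and the objective equals $-H_2$. The point $u=(2-1/e,2)$ is a strict local minimizer that is not global.
\end{example}

\begin{example}[Confluences and reversed level bounds]
Take two such cells with the zero-inertia inflow law $Q_j=-H_j$. For releases $(u_1,u_2)$ we have $W(H_1)=-u_1$ and $W(H_2)=\varphi(u_1)-u_2$. Here $\varphi(u)=V(W^{-1}(-u))$ is strictly convex on $[0,1]$, with values in $[-1,0]$. Let the cells serve a common demand, the second releasing $(1-u_1,6-u_2)$, with $u_1\in[0,3/4]$ and $u_2\in[0,6]$. For fixed $u_1$, the best $u_2$ equalizes the final levels, which lie below the earlier ones. The objective value $z$ then satisfies
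\[
2W(-z)=\varphi(u_1)+\varphi(1-u_1)-6 .
\]
The right side is strictly convex and symmetric about $1/2$. So $u_1=3/4$ gives a strict local minimizer, and $u_1=0$ is better. The same equations describe two cells in series, separated by a structure, with the demand withdrawn from the second. A lower level bound directly downstream of a structure therefore cannot be added to C2 in general.
\end{example}

\section{Conclusions}

A sign pattern in the constraint derivatives makes the KKT conditions of a non-convex minimax problem sufficient, and provides a barrier system that is nowhere singular. In cumulative flows, zero-inertia river cascades have this pattern for every geometry, grid and discharge. Any KKT point returned by a local solver is therefore globally optimal, and the homotopy from a linear model has a unique path that leads to a global optimum. The first conclusion persists for the full Saint-Venant equations on overdamped grids, and concave pipeline laws give convex problems on regulated networks.

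Two questions remain open. One is whether the dependence on $1/\varepsilon$ in Theorem \ref{thm:complexity} can be made logarithmic. The other is whether OVD can be replaced by a condition on whole reaches instead of single cells.

\end{document}
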